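# A SHORT CONVERGENCE PROOF FOR GENERALIZED PATTERN SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet and Dennis proved that a generalized pattern search (GPS) with bounded iterates has a convergent refining subsequence. They also proved that, if the objective is Lipschitz near the limit of such a subsequence, then its Clarke derivative there is nonnegative in each direction polled at feasible points infinitely often along the subsequence. We give a short, self-contained proof of both statements under the original hypotheses, which include a rational mesh update factor. One direct argument replaces the two lemmas, the proposition, and the theorem that establish the first statement. It retains Torczon's lattice principle but involves only the steps actually taken. It therefore needs no upper bound on the sequence of mesh sizes, and it remains valid when the mesh may be coarsened without limit.

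**Key words.** pattern search algorithm, refining subsequence, Clarke derivative, derivative-free convergence analysis

**AMS subject classifications.** 90C30, 90C56, 65K05

## 1. Introduction.

The convergence theory of GPS began with Torczon [12], who treated continuously differentiable objectives without constraints. Lewis and Torczon extended it to bounds [10] and to linear constraints [11]. Audet and Dennis [2] then derived these stationarity results from one theorem that assumes regularity of the objective only near a limit point. The purpose of this paper is to shorten the proof of that theorem, together with everything that leads up to it.

The problem is

$$\min_{x\in\Omega} f(x),\qquad f:\mathbb R^n\to\mathbb R\cup\{\infty\}. \tag{1.1}$$

In [2], $\Omega$ is a polyhedron with a rational constraint matrix. Here it is an arbitrary subset of $\mathbb R^n$ until section 3.4. The algorithm works with the barrier function $f_\Omega$, equal to $f$ on $\Omega$ and to $\infty$ elsewhere, and it never evaluates $f$ outside $\Omega$.

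The main theorem of [2], numbered 3.7 there, concerns limits of points at which polling fails on finer and finer meshes. Once such a limit is given, the conclusion follows at once from the definition of the Clarke derivative. We keep that last step as it is. The substantial part is to show that such limits exist, and [2] does this in four stages:

- distinct mesh points are separated (Lemma 3.2);
- the mesh sizes are bounded above (Lemma 3.3);
- the mesh sizes have limit inferior zero, by an expansion of the iterates in powers of the numerator and denominator of the update factor (Proposition 3.4);
- a suitable subsequence can be extracted (Theorem 3.6).

This route goes back to [12]. Accounts of it appear in the survey [8] and the books [4, 7], and every version known to us that covers a general rational update factor starts by bounding all the mesh sizes from above. Shorter arguments exist in other settings. If the update factor is an integer, the meshes are nested, and the earliest proofs did not allow the step size to grow (see the history in [9]). The recent method of Audet et al. [3] keeps successful points away from all points visited before, so that a packing argument suffices. None of these arguments covers the whole GPS class.

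Our observation is that the mesh size matters for the position of the iterates only when the iterate moves, and then it is bounded by the length of the move. So if the mesh sizes stay away from zero, the moves use finitely many of them, and all that is needed is a common denominator. The principle that strict descent must stop on a bounded part of a lattice is Torczon's. Refining subsequences and the use of Clarke's derivative are taken from Audet and Dennis. What we add is a more economical way to reach the lattice. The resulting proof is the simplest we know for the full class.

Section 2 describes the algorithm. Section 3 contains the proof, two examples on the role of the hypotheses, and the consequences for unconstrained and linearly constrained problems. Section 4 concludes.

## 2. GPS algorithms.

We use the class defined in [2]. Its fixed data are:

- a nonsingular matrix $G\in\mathbb R^{n\times n}$;
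- a finite positive spanning set $D\subset G\mathbb Z^n$, also regarded as a matrix;
- a rational number $\tau>1$;
- integers $w^-\le-1$ and $w^+\ge0$.

At iteration $k$, the iterate $x_k$ and the mesh size $\Delta_k>0$ define the mesh

$$M_k=\{x_k+\Delta_kDz:\ z\in\mathbb Z_+^{|D|}\}\subset x_k+\Delta_kG\mathbb Z^n .$$

**A basic GPS algorithm.** Choose $x_0$ and $\Delta_0>0$, and do the following for $k=0,1,2,\dots$.

- SEARCH. Look for a value of $f_\Omega$ below $f_\Omega(x_k)$ in any finite, possibly empty, subset of $M_k$.
- POLL. If none is found, choose a positive spanning set $D_k\subseteq D$ and look for one among the points $x_k+\Delta_kd$, $d\in D_k$.
- *Update.* If a lower value is found, let $x_{k+1}$ be a trial point with such a value and choose an integer $w_k\in[0,w^+]$. Otherwise let $x_{k+1}=x_k$ and choose an integer $w_k\in[w^-,-1]$. In both cases set $\Delta_{k+1}=\tau^{w_k}\Delta_k$.

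We call an iteration of the first kind a *move*. At an iteration of the second kind, $x_k$ is called a *mesh local optimizer*, and

$$f_\Omega(x_k+\Delta_kd)\ge f_\Omega(x_k)\qquad\text{for all } d\in D_k. \tag{2.1}$$

At every iteration, the rules give

$$\Delta_k=\tau^{r_k}\Delta_0,\qquad x_{k+1}-x_k=\Delta_kGz_k,\qquad r_k\in\mathbb Z,\quad z_k\in\mathbb Z^n, \tag{2.2}$$

and $z_k\ne0$ exactly at the moves.

## 3. Convergence analysis.

Theorems 3.2 and 3.5 below contain Theorems 3.6 and 3.7 of [2]. Their proofs use only section 2 and the definitions that follow.

### 3.1. Assumptions and definitions.

We keep the labels of [2].

**A1:** $f_\Omega(x_0)<\infty$.

**A3:** The iterates lie in a compact set.

Assumption A2 of [2], the rationality of the constraint matrix, will not be needed. The values $f_\Omega(x_k)$ never increase, so A1 implies that every iterate lies in $\Omega$ and has a finite objective value.

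**Definition 3.1** (see [2]). *A subsequence $\{x_k\}_{k\in K}$ of mesh local optimizers is* refining *if $\lim_{k\in K}\Delta_k=0$.*

For $f$ Lipschitz near $\hat x$, Clarke's generalized directional derivative [6] is

$$f^\circ(\hat x;d)=\limsup_{y\to\hat x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}. \tag{3.1}$$

Such an $f$ is *strictly differentiable* at $\hat x$ if there is a vector $\nabla f(\hat x)$ such that, for every $d$, the quotient in (3.1) converges to $\nabla f(\hat x)^Td$.

### 3.2. Mesh refinement.

**Theorem 3.2.** *Under A1 and A3, the GPS iterates have a convergent refining subsequence.*

*Proof.* By A3, it suffices to find mesh local optimizers with arbitrarily small $\Delta_k$. Suppose instead that $\Delta_k\ge\varepsilon>0$ at all of them. Since the mesh size decreases nowhere else,

$$\Delta_k\ge\min\{\Delta_0,\tau^{w^-}\varepsilon\}>0\qquad\text{for all }k. \tag{3.2}$$

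The vectors $y_k=(\Delta_0G)^{-1}(x_k-x_0)$ are bounded, start at $0$, and satisfy $y_{k+1}-y_k=\tau^{r_k}z_k$. At a move, $z_k$ is a nonzero integer vector, so

$$\tau^{r_k}\le\|y_{k+1}-y_k\|_\infty. \tag{3.3}$$

The powers $\tau^{r_k}$ used at moves are thus bounded above, and by (3.2) they are bounded away from zero. They therefore form a finite set of rational numbers. Let $N$ be a common denominator.

The vectors $Ny_k$ are then integral and bounded, so there are only finitely many distinct iterates. Each move reaches a new point, because it lowers $f_\Omega$. Hence there are only finitely many moves, and $\Delta_{k+1}\le\Delta_k/\tau$ for all large $k$. This contradicts (3.2). ∎

In particular $\liminf_k\Delta_k=0$, which is Proposition 3.4 of [2].

The constant $w^+$ does not appear in the proof, so the theorem holds with $w^+=\infty$. The next example shows that the mesh sizes may then be unbounded. Thus the proof does not depend, even implicitly, on the conclusion of [2, Lemma 3.3].

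*Example* 3.3. Take $f(x)=|x|$ on $\Omega=\mathbb R$, with $x_0=1/3$, $\Delta_0=G=1$, $\tau=2$, $D_k=D=\{-1,1\}$, $w^-=-1$, and an empty SEARCH. Then $|x_k|\le1/3$. Also $x_k\neq0$, because $x_k-1/3$ is a dyadic rational. Polling succeeds whenever $\Delta_k<2|x_k|$, so there are infinitely many moves. At each move, choose $w_k\ge0$ so that $\Delta_{k+1}\ge k$. Assumptions A1 and A3 hold, and $\sup_k\Delta_k=\infty$.

By contrast, the rationality of $\tau$ cannot be dropped. This was shown by Audet [1]. We include a short instance because it explains why a packing argument such as that of [3], which makes no use of rationality, cannot prove Theorem 3.2.

*Example* 3.4. Let $\tau>1$ be irrational. For $j\ge0$ put $u_j=j\tau-\lfloor j\tau\rfloor\in[0,1)$ and $v_j=u_j+\tau$. These points are all distinct. On $\Omega=\mathbb R$ define

$$f(u_j)=\frac1{2j+1},\qquad f(v_j)=\frac1{2j+2},\qquad f=2\ \text{ elsewhere}.$$

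Take $G=1$, $D_k=D=\{-1,1\}$, $x_0=u_0$, and $\Delta_0=\tau$. The following three iterations can be repeated for $j=0,1,2,\dots$.

1. At $u_j$ with mesh size $\tau$, move to $v_j$ and keep the mesh size.
2. At $v_j$, use an empty SEARCH. The poll points are $u_j$ and $v_j+\tau>1+\tau$, and neither is better than $v_j$. Reduce the mesh size to $1$.
3. Since $u_{j+1}-v_j$ is an integer, the SEARCH can move to $u_{j+1}$. Restore the mesh size to $\tau$.

The iterates stay in $[0,1+\tau]$, but $\Delta_k\ge1$ for all $k$.

### 3.3. Main convergence result.

Since $f$ is evaluated only on $\Omega$, the POLL step evaluates $f$ in a direction $d$ at iteration $k$ only if

$$d\in D_k\quad\text{and}\quad x_k+\Delta_kd\in\Omega. \tag{3.4}$$

The hypothesis on $d$ in [2, Theorem 3.7] therefore implies the one below.

**Theorem 3.5.** *Under A1 and A3, a convergent refining subsequence exists. Let $\{x_k\}_{k\in K}$ be any such subsequence, and let $\hat x$ be its limit. If $f$ is Lipschitz near $\hat x$ and $d\in D$ satisfies (3.4) for infinitely many $k\in K$, then $f^\circ(\hat x;d)\ge0$.*

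*Proof.* Existence is Theorem 3.2. For the indices $k\in K$ that satisfy (3.4), both points in (2.1) are feasible, so $f(x_k+\Delta_kd)\ge f(x_k)$. The quotient in (3.1) is therefore nonnegative at the pairs $(y,t)=(x_k,\Delta_k)$. These pairs tend to $(\hat x,0)$, so the limit superior is nonnegative. ∎

### 3.4. Unconstrained and linearly constrained problems.

Theorems 3.9 and 3.14 of [2] follow together, by essentially the argument given there. Let $\Omega$ be defined by finitely many inequalities $a_i^Tx\le b_i$, with $\Omega=\mathbb R^n$ allowed. The tangent cone at $x\in\Omega$ is

$$T_\Omega(x)=\{v:\ a_i^Tv\le0\ \text{ whenever }\ a_i^Tx=b_i\}.$$

Following [2, 11], the sets $D_k$ *conform* to $\Omega$ if there is an $\epsilon>0$ with the following property: for every $k$ and every boundary point $y$ of $\Omega$ with $\|y-x_k\|<\epsilon$, the cone $T_\Omega(y)$ is generated by a subset of $D_k$. The condition is vacuous when $\Omega=\mathbb R^n$. For a rational constraint matrix, conforming sets are constructed in [11].

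**Corollary 3.6.** *Assume A1 and A3, let $\Omega$ be a polyhedron, and let the sets $D_k$ conform to $\Omega$. If $f$ is strictly differentiable at the limit $\hat x$ of a refining subsequence, then $\nabla f(\hat x)^Tv\ge0$ for all $v\in T_\Omega(\hat x)$. Hence $\hat x$ is a KKT point, and $\nabla f(\hat x)=0$ if $\Omega=\mathbb R^n$.*

*Proof.* The set $\Omega$ is closed, so $\hat x\in\Omega$. Because $D$ is finite, we may pass to a subsequence on which $D_k$ is a fixed set $D'$. Some subset $D''$ of $D'$ generates $T_\Omega(\hat x)$. This holds by positive spanning if $\hat x$ is interior, and by conformity otherwise.

Let $d\in D''$. The point $x_k+\Delta_kd$ satisfies each constraint active at $\hat x$, since $a_i^Tx_k\le b_i$ and $a_i^Td\le0$. It satisfies the other constraints for large $k$ in the subsequence, since it tends to $\hat x$. Thus (3.4) holds infinitely often, and Theorem 3.5 gives

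$$\nabla f(\hat x)^Td=f^\circ(\hat x;d)\ge0.$$

Taking nonnegative combinations of the elements of $D''$ completes the proof. ∎

## 4. Concluding remarks.

Inequality (3.3) is all that remains of the two preparatory lemmas of [2], and a common denominator replaces the expansion of the iterates. Arguing directly about mesh local optimizers removes the separate passage from small mesh sizes to a refining subsequence.

The proof also shows that the mesh sizes need not be powers of a single number. Let $S$ be a set of positive rationals with finitely many elements in each compact subinterval of $(0,\infty)$, and fix $c\in(0,1)$. Suppose that $\Delta_k/\Delta_0\in S$ for all $k$, that $\Delta_{k+1}\ge\Delta_k$ at moves, and that $c\Delta_k\le\Delta_{k+1}<\Delta_k$ otherwise. The proof of Theorem 3.2 then goes through with $c$ in place of $\tau^{w^-}$ and $\Delta_k/\Delta_0$ in place of $\tau^{r_k}$. Its final contradiction becomes an infinite strictly decreasing sequence in a finite subset of $S$. One admissible choice is $S=\{a\cdot10^b:\ a\in\{1,2,5\},\ b\in\mathbb Z\}$, a scale of the kind used in [5].
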